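\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\hM}{\widehat{M}}
\newcommand{\hV}{\widehat{V}}
\newcommand{\ind}{\mathbb{I}}

\title{Online Monitoring of the Unbiased MMD Variance: Logarithmic Updates on the Line and a Square-Root Barrier in Higher Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For the univariate Laplace kernel, the unbiased variance estimator of the Maximum Mean Discrepancy (MMD) can be computed as quickly as the statistic itself. We ask whether this remains true when a stream is monitored against a fixed reference sample of size $n$, and in more than one coordinate. On the line, both quantities can be updated in $\cO(\log n)$ steps per observation. In every dimension $d\ge2$, exact updates of the variance require $\Omega(\sqrt n/\log n)$ amortized steps, for every continuous shift-invariant characteristic kernel that is locally Lipschitz away from the origin and analytic outside a closed null set. The bound is unconditional and holds on a real RAM with unlimited preprocessing and memory. The product Laplace kernel attains it up to logarithmic factors. For that kernel the barrier persists on random data, although the MMD itself can be updated in polylogarithmic time. The main step is a linear independence theorem for products of translates.
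\end{abstract}

\section{Introduction}
\label{sec1}

Maximum Mean Discrepancy (MMD) is a standard tool for deciding whether two samples come from the same distribution \cite{gretton}. It compares kernel mean embeddings, and for a characteristic kernel it vanishes only when the distributions agree \cite{sriperumbudur}. The comparison is often made repeatedly: a large reference sample stays fixed, and new observations are checked against it as they arrive.

An error bar for the MMD requires an estimate of its variance. Sutherland and Deka \cite{sutherland} gave an unbiased estimator for equal sample sizes, and Wei et al.\ \cite{wei} studied unequal sizes. Zhong et al.\ \cite{zhong} derived the unbiased estimator $\hV$ for general sizes $n$ and $m$. Building on the sorting method of Bodenham and Kawahara \cite{bodenham}, they computed it exactly in $\cO(N\log N)$ time for the univariate Laplace kernel, where $N=n+m$. In that setting the error bar costs no more than the statistic. They applied the method to monitor a generative model against about $10^5$ recorded heartbeats, and named other shift-invariant kernels as a direction for further work.

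Their algorithm, however, passes over the whole reference sample at every checkpoint, and their experiment treats the two leading principal components one at a time. This raises a question. \emph{Can the exact error bar be updated at a cost governed by the new data alone, and can this be done for two coordinates jointly, perhaps with a better kernel?}

We show that the answer is yes on the line and no in the plane. Suppose that $m\le n$ observations arrive and that $\hV$ is reported after every $b$ of them. Put
\begin{equation}
\Lambda=\min\{m,\ \sqrt n,\ n/b\}.
\label{eq:Lambda}
\end{equation}
On the line, $\cO(\log n)$ steps per observation suffice for the Laplace kernel (Proposition~\ref{pro:line}). In dimension $d\ge2$, every shift-invariant characteristic kernel satisfying mild regularity conditions requires $\Omega(\Lambda/\log n)$ steps per observation (Theorem~\ref{thm:main}). For the product Laplace kernel the cost is between $\Omega(\Lambda)$ and $\cO(\Lambda\log^dn)$, even on random data (Proposition~\ref{pro:product} and Theorem~\ref{thm:random}). That kernel is therefore optimal in the class up to logarithmic factors, and its error bar is polynomially more expensive to monitor than its statistic.

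Fast online kernel methods usually work with windows, subsamples or random features; see \cite{kalinke} and the comparison in \cite{jiang}. The exact sequential procedure of \cite{li} compares each new observation with all earlier ones. We know of no earlier lower bound for updating the MMD variance. The closest results concern axis-parallel rectangles. Lau and Ritossa \cite{lau} proved square-root bounds for planar range updates and queries, assuming the online matrix--vector conjecture. Chan \cite{chan} proved a square-root bound in an algebraic model for maintaining the area of a union of rectangles, using the dynamic matrix--vector bound of Frandsen et al.\ \cite{frandsen}. Our argument for the product Laplace kernel uses the same kind of grid. The main new difficulty is that a general kernel supplies no grid, and its singular set may be very irregular. Theorem~\ref{thm:indep} provides the substitute.

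Section~\ref{sec2} fixes the estimator, the machine model and the class of kernels. Section~\ref{sec3} gives the algorithms and the lower bounds. Section~\ref{sec4} works out the consequences for standard kernels and describes a kernel, not shift-invariant, that allows fast updates on separated data. Two counting arguments and one data structure are deferred to the appendices.

\section{Background}
\label{sec2}

\subsection{The MMD and its unbiased variance estimator}

Let $\X=(x_1,\dots,x_n)$ and $\Y=(y_1,\dots,y_m)$ be samples in $\R^d$, with $n,m\ge4$, and let $k$ be a symmetric kernel. Observations with different indices count as different even if their values agree. For $A,B,C\in\{\X,\Y\}$, define the row sums $r_B(z)=\sum_{z'\in B\setminus\{z\}}k(z,z')$ and
\begin{equation}
T_{AB}=\sum_{z\in A}r_B(z),\qquad
Q_{AB}=\sum_{z\in A}\ \sum_{z'\in B\setminus\{z\}}k(z,z')^2,\qquad
W_A^{BC}=\sum_{z\in A}r_B(z)\,r_C(z).
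\label{eq:sums}
\end{equation}
Up to symmetry there are twelve such sums. With $(n)_j$ the falling factorial, the unbiased estimator of the squared MMD is
\[
\hM=\frac{T_{\X\X}}{(n)_2}+\frac{T_{\Y\Y}}{(m)_2}-\frac{2T_{\X\Y}}{nm}.
\]
Collecting terms in \cite[Theorem 5]{zhong}, the unbiased estimator of $\mathrm{Var}(\hM)$ is
\begin{align}
\hV={}&\hM^{\,2}-\frac{T_{\X\X}^2-4W_\X^{\X\X}+2Q_{\X\X}}{(n)_4}-\frac{T_{\Y\Y}^2-4W_\Y^{\Y\Y}+2Q_{\Y\Y}}{(m)_4}\nonumber\\
&-\frac{2T_{\X\X}T_{\Y\Y}+4\bigl(T_{\X\Y}^2-W_\X^{\Y\Y}-W_\Y^{\X\X}+Q_{\X\Y}\bigr)}{(n)_2(m)_2}\nonumber\\
&+\frac{4\bigl(T_{\X\X}T_{\X\Y}-2W_\X^{\X\Y}\bigr)}{m(n)_3}+\frac{4\bigl(T_{\Y\Y}T_{\X\Y}-2W_\Y^{\X\Y}\bigr)}{n(m)_3}.
\label{eq:V}
\end{align}
This is the square of $\hM$ minus the U-statistic for its squared expectation, the usual form of such an estimator \cite{wang}.

\subsection{The monitoring problem and the machine model}
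\label{sec:model}

Let $4\le m\le n$, and let $b$ divide $m$. A \emph{monitoring algorithm} first preprocesses $\X$. It then receives $y_1,\dots,y_m$ in order. Whenever $j\ge4$ is a multiple of $b$, it must report $\hV(\X,(y_1,\dots,y_j))$ exactly, before it sees the next observation. It must be correct on all inputs. Its \emph{cost} is the number of steps taken after preprocessing. The case $b=1$ is continuous monitoring, and the case $b=m$ is a single checkpoint with a new batch.

We use the real RAM. One step receives an input coordinate, copies a register (possibly by indirect addressing), compares two numbers, takes an integer part, or applies an \emph{operation}. The operations form a fixed countable set of real-analytic functions of one or two variables with open domains. This set contains $+,-,\times,/,\exp,\sin,\cos$ and the square root, and is otherwise arbitrary. In the lower bounds, preprocessing may be any map from $\X$ to the initial contents of infinitely many registers. Implied constants may depend on $d$ and on the kernel.

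A \emph{straight-line program} is a sequence of lines, each of which is a real constant or an operation applied to inputs or earlier lines. Its output is the last line. For a set $J$ of indices of $\Y$, regard $\hV(\X,\Y)$ as a function of $y_J=(y_j)_{j\in J}$, with all other observations fixed. Let $L(\X,\Y;J)$ be the least length of a straight-line program that computes this function on some neighborhood of the given $y_J$. The program and its constants may depend on $\X$ and $\Y$.

A \emph{round} is a part of the run that ends with a report and begins at the start or just after an earlier report.

\begin{lemma}
\label{lem:trace}
Fix a monitoring algorithm and $\X$. For Lebesgue-almost every stream, each round takes at least $L(\X,\Y';J)/3$ steps. Here $\Y'$ is the stream up to the end of the round, and $J$ is any set of indices received during the round.
\end{lemma}

\begin{proof}
Record the instructions, comparison outcomes, integer parts and addresses of a run. There are countably many possible records. For a given record, all register contents are analytic functions of the stream on an open set, and the streams that produce the record are described by finitely many sign conditions on such functions. The points at which an analytic function vanishes without vanishing on a neighborhood form a null set. Hence, for almost every stream, the record is the same on a neighborhood.

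At such a stream, vary only $y_J$. The registers at the beginning of the round, the other observations and the integer parts are then constants. The round becomes a straight-line program, in which each step contributes at most one operation and two constants.
\end{proof}

\subsection{Shift-invariant kernels}

Let $k(x,y)=F(x-y)$ with $F$ continuous and even. Let $S$ be the closed set of points at which $F$ is not real-analytic. We call $k$ \emph{regular} if $S$ has measure zero and $F$ is locally Lipschitz on $\R^d\setminus\{0\}$. The Gaussian, Laplace, Mat\'ern, inverse multiquadric, B-spline and Wendland kernels are regular. By the first paragraph of the preceding proof, the condition on $S$ holds for every kernel that the machine can evaluate at all.

We call $k$ \emph{nondegenerate} if, for every $v\ne0$, the matrices $\bigl(F((t_i-t_j)v)\bigr)_{i,j}$ with $t_i\in\R$ have unbounded rank. Every characteristic kernel is nondegenerate, because it maps distinct points to affinely independent feature vectors.

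The \emph{local rank} of $F$ on a component of $\R^d\setminus S$ is the dimension of the span of $F$ and all its partial derivatives on that component.

\begin{lemma}
\label{lem:rank}
If the local rank on a component is at most $r_0$, then $F$ agrees there with an exponential polynomial $P$, analytic on all of $\R^d$. Every matrix $(P(x_i-y_j))_{i,j}$ has rank at most $r_0$.
\end{lemma}

\begin{proof}
A column $\pi$ of basis functions of the span satisfies $\partial_p\pi=A_p\pi$ for constant matrices $A_1,\dots,A_d$, which commute. Put $E(x)=\exp(\sum_px^{(p)}A_p)$, where $x^{(p)}$ is the $p$-th coordinate. The function $E(-x)\pi(x)$ has zero gradient, so it is constant on the component. Thus $P(x)=c^\top E(x)c'$ for some vectors $c,c'$, and $P(x-y)=c^\top E(x)E(-y)c'$.
\end{proof}

We also use the planar case of a theorem of Banakh, Jab{\l}o\'nska and Jab{\l}o\'nski. A continuum is a nonempty compact connected set.

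\begin{lemma}[{\cite[Theorem 4]{banakh}}]
\label{lem:continua}
Let $K_1,K_2\subset\R^2$ be continua containing the origin. If there are linearly independent vectors $v_1\in K_1$ and $v_2\in K_2$, then $K_1+K_2$ has nonempty interior.
\end{lemma}

\section{Online computation of the MMD variance and its limits}
\label{sec3}

\subsection{Online accumulation for Laplace kernels}

By Eq.~\eqref{eq:V}, it is enough to maintain the sums in Eq.~\eqref{eq:sums}. A new observation changes every row sum. On the line, these changes can be applied to whole intervals at once.

\begin{proposition}
\label{pro:line}
Let $d=1$, let $S$ be finite, and let all local ranks be finite, as for $F(x)=e^{-|x|/\sigma}$. Then $\hM$ and $\hV$ can be maintained under insertions into either sample in $\cO(\log N)$ steps per insertion, with $\cO(N)$ memory.
\end{proposition}

\begin{proof}
Let $\pi$ be a basis, containing the constant $1$, of a finite-dimensional translation-invariant space that contains the exponential polynomials of Lemma~\ref{lem:rank}. For any $p\in\R$, the line splits into $\cO(1)$ intervals on each of which $k(z,p)=c^\top\pi(z)$. Each vector $c$ can be computed in $\cO(1)$ steps.

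Put $v(z)=(\pi(z),r_\X(z),r_\Y(z))$. Keep the pooled observations in a balanced search tree. Each node stores, for $A=\X,\Y$, the matrix $G_A=\sum v(z)v(z)^\top$, summed over the points of $A$ below the node. Applying a linear map $H$ to all these vectors replaces $G_A$ by $HG_AH^\top$. We use the standard technique of lazy propagation \cite[Section 2]{lau}: the map is recorded at the node, and passed to its children before they are visited or rotated. Summing $vv^\top$ over an interval, applying a map on an interval, and inserting a point then take $\cO(\log N)$ steps each.

To insert $p$ into the sample $B$, first sum over its $\cO(1)$ intervals. This gives $r_A(p)$ and $\sum_{z\in A}k(z,p)^2$, and so updates the sums $Q$. Next apply the linear map $r_B\mapsto r_B+c^\top\pi$ on each interval, and insert $v(p)$. The sums $T$ and $W$ are entries of the two matrices at the root.
\end{proof}

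In $\R^d$, the exponential factorization of the Laplace kernel survives for its product and additive versions,
\[
k_\times(x,y)=\prod_{i=1}^de^{-|x^{(i)}-y^{(i)}|/\sigma},\qquad
k_+(x,y)=\sum_{i=1}^de^{-|x^{(i)}-y^{(i)}|/\sigma}.
\]
Their kernel sums reduce to weighted sums over boxes, as in \cite{langrene}. A range tree on $N$ weighted points is built in $\cO(N\log^dN)$ steps and returns the weight of a box in $\cO(\log^dN)$ steps \cite{bentley}. Insertions can be supported with amortized cost $\cO(\log^{d+1}N)$ per operation \cite{saxe}. For the variance, we combine range trees with the standard device of a buffer and periodic rebuilding.

\begin{proposition}
\label{pro:product}
For $k_\times$ and $k_+$, there is a monitoring algorithm with preprocessing time $\cO(n\log^dn)$ and cost $\cO(m\Lambda\log^dn)$. If only $\hM$ is required, the cost is $\cO(m\log^{d+1}n)$.
\end{proposition}

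\begin{proof}
The coordinate hyperplanes through two points $p,p'$ cut $\R^d$ into at most $3^d$ boxes. On each box, $k(z,p)$ and $k(z,p)k(z,p')$ are explicit linear combinations of the functions $e^{\lambda\cdot z/\sigma}$ with $\lambda\in\{-2,\dots,2\}^d$. Range trees with these weights therefore give the sum of either function over a sample. Updating $\hM$ needs only the first function, which proves the last claim.

A \emph{rebuild} constructs these trees for both samples, and uses them to compute all row sums and all twelve sums. Denote the row sums at that moment by $r_B^0$. The rebuild then constructs further trees with weights $r_B^0(z)e^{\lambda\cdot z/\sigma}$. Since $N\le2n$, it takes $\cO(n\log^dn)$ steps. Preprocessing is one rebuild.

Later observations are kept in a buffer $\mathcal B$, together with their current row sums. Before a point $p$ joins $\Y$, we compute
\begin{equation}
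r_A(p)=\sum_{z\in A}k(z,p),\qquad q_A=\sum_{z\in A}k(z,p)^2,\qquad w_A^B=\sum_{z\in A}k(z,p)\,r_B(z).
\label{eq:incr}
\end{equation}
The buffered points are summed directly. Every other point satisfies
\[
r_\X(z)=r_\X^0(z),\qquad r_\Y(z)=r_\Y^0(z)+\sum_{p'\in\mathcal B}k(z,p').
\]
Hence Eq.~\eqref{eq:incr} takes $\cO((|\mathcal B|+1)\log^dn)$ steps. Algorithm~\ref{alg} then updates the twelve sums, as one checks by adding $k(z,p)$ to $r_\Y(z)$ in Eq.~\eqref{eq:sums}.

If $b<\sqrt n$, we rebuild whenever the buffer holds $\lceil\sqrt n\rceil$ points, for a total of $\cO(m\min\{m,\sqrt n\}\log^dn)$ steps. If $b\ge\sqrt n$, we skip Algorithm~\ref{alg} and rebuild at each report, for a total of $\cO((mn/b)\log^dn)$ steps. Both totals are $\cO(m\Lambda\log^dn)$.
\end{proof}

\begin{algorithm}[ht]
\caption{Buffered insertion of an observation $p$ into $\Y$}
\label{alg}
\begin{algorithmic}[1]
\Require The twelve sums, the range trees from the last rebuild, and the buffer $\mathcal B$
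\Ensure The twelve sums after the insertion
\State Compute $r_A(p)$, $q_A$ and $w_A^B$ for $A,B\in\{\X,\Y\}$
\State Add $r_\X(p)$ to $T_{\X\Y}$, $2r_\Y(p)$ to $T_{\Y\Y}$, $q_\X$ to $Q_{\X\Y}$, and $2q_\Y$ to $Q_{\Y\Y}$
\State For each $A$, add $w_A^\X$ to $W_A^{\X\Y}$ and $2w_A^\Y+q_A$ to $W_A^{\Y\Y}$
\State For each $BC\in\{\X\X,\X\Y,\Y\Y\}$, add $r_B(p)r_C(p)$ to $W_\Y^{BC}$
\State For each $z\in\mathcal B$, add $k(z,p)$ to $r_\Y(z)$; then put $p$ in $\mathcal B$
\State If $|\mathcal B|=\lceil\sqrt n\rceil$, rebuild and empty $\mathcal B$
\end{algorithmic}
\end{algorithm}

\subsection{Information in the derivatives of the estimator}

The algorithm above spends its time on pairs of new observations. To show that this is unavoidable, we examine what the derivatives of $\hV$ reveal about the reference sample.

Let $k$ be regular. Call $(\X,\Y)$ \emph{smooth} if $y_j-z\notin S$ for every $j$ and every other observation $z$. Smooth inputs form an open set of full measure. Choose directions $\xi_j$ for $j\in J$, and let $D_j$ denote differentiation in $y_j$ along $\xi_j$. Put
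\[
u_j(x)=D_jk(x,y_j),\qquad \mu(y)=\sum_{i=1}^nk(x_i,y),\qquad
\eta=\Bigl(T_{\X\Y},\ \bigl(\mu(y_j),D_j\mu(y_j)\bigr)_{j\in J}\Bigr)\in\R^{2|J|+1}.
\]

\begin{lemma}
\label{lem:deriv}
At a smooth input, for distinct $j,l,l'\in J$ and every multi-index $\nu\ne0$,
\begin{align}
D_jD_l\hV&=\frac{8}{(n)_2(m)_2}\sum_{i=1}^nu_j(x_i)u_l(x_i)+\rho(\Y,\eta),\label{eq:second}\\
D_jD_l\,\partial_{y_{l'}}^\nu\hV&=\frac{16\,D_jD_lk(y_j,y_l)}{nm\,(m)_3}\,\partial^\nu\mu(y_{l'})+\rho'(\Y,\eta).\label{eq:third}
\end{align}
Here $\rho$ and $\rho'$, which depend on the indices, are polynomials of degree at most two in $\eta$. Their coefficients are continuous in $\Y$ and do not depend on $\X$.
\end{lemma}

\begin{proof}
Expand Eq.~\eqref{eq:V}. The term $T_{\X\X}T_{\Y\Y}$ cancels. The terms that involve only $\X$ are annihilated by $D_jD_l$. So are $Q_{\X\Y}$, $W_\Y^{\X\X}$, $W_\X^{\X\Y}$ and $T_{\X\X}T_{\X\Y}$, since each is a sum of functions of a single $y$. The terms that involve only $\Y$ go into $\rho$ and $\rho'$. There remain
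\[
W_\X^{\Y\Y}=\sum_i\Bigl(\sum_ak(x_i,y_a)\Bigr)^2,\quad
T_{\X\Y}^2=\Bigl(\sum_a\mu(y_a)\Bigr)^2,\quad
W_\Y^{\X\Y}=\sum_{a\ne a'}k(y_a,y_{a'})\mu(y_a),
\]
and $T_{\Y\Y}T_{\X\Y}$. The first has coefficient $4/((n)_2(m)_2)$ and gives the displayed sum in Eq.~\eqref{eq:second}. After $D_jD_l$ is applied, the other three are polynomials of degree at most two in $\eta$.

Only $T_{\Y\Y}T_{\X\Y}$ contains products that involve three different $y$'s. Its coefficient is
\[
\frac4{n(m)_3}-\frac4{nm\,(m)_2}=\frac8{nm\,(m)_3}.
\]
Its part involving $j$, $l$ and $l'$ is twice $k(y_j,y_l)\mu(y_{l'})+k(y_j,y_{l'})\mu(y_l)+k(y_l,y_{l'})\mu(y_j)$. Differentiation gives Eq.~\eqref{eq:third}.
\end{proof}

Thus, up to $\cO(|J|)$ auxiliary numbers, a program for $\hV$ determines about $|J|^2/2$ sums over the reference sample. The next two lemmas turn this into bounds on its length. Both are proved in Appendix~\ref{appA}. The first is an analytic form of the Motzkin--Belaga argument for evaluation with preprocessing \cite[Chapter 5]{bcs}.

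\begin{lemma}
\label{lem:param}
Let $\Psi$ be a vector-valued analytic function on an open set of smooth inputs. Suppose that $\Psi$ is a polynomial in $\eta$ and in finitely many derivatives of $\hV$ with respect to $y_J$, with coefficients continuous in $\Y$ and independent of $\X$. Then, for almost every input in that set,
\[
L(\X,\Y;J)\ge\operatorname{rank}\frac{\partial\Psi}{\partial\X}-2|J|-1.
\]
\end{lemma}

For a general kernel, the products $u_ju_l$ may be locally constant, and the Jacobian then gives no information. The second lemma covers this possibility at the price of a logarithm. It uses the zero-pattern argument of R\'onyai, Babai and Ganapathy \cite{ronyai}.

\begin{lemma}
\label{lem:count}
There are absolute constants $c_0>0$ and $s_0\ge2$ with the following property. Let $d=2$, $s\ge s_0$ and $h=s^2-1$. Fix $\Y$, let $J$ be the disjoint union of two sets $J_1,J_2$ of size $s$, and put $\Phi=(u_ju_l)_{j\in J_1,\,l\in J_2}$. For $\epsilon\in\{0,1\}^h$, let $\X_\epsilon$ be a sample of size $n$ such that $(\X_\epsilon,\Y)$ is smooth and
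\[
\sum_{x\in\X_\epsilon}\Phi(x)=v_0+\sum_{i=1}^h\epsilon_iv_i,
\]
where $v_1,\dots,v_h$ are linearly independent. Then $L(\X_\epsilon,\Y;J)\ge c_0s^2/\log s$ for at least half of the vectors $\epsilon$.
\end{lemma}

\subsection{Linear independence of products of translates}

To apply Lemma~\ref{lem:count}, we need the $s^2$ products $u_ju_l$ to be linearly independent. For the Laplace kernel on the line this fails for large $s$. The $2s$ points cut the line into $2s+1$ intervals, and on each interval every product is a multiple of one of three fixed exponentials. We now show that no such collapse occurs in the plane.

Throughout this subsection, $k$ is regular and nondegenerate on $\R^2$, and all its local ranks are at most some $r_0<\infty$. Note that $S$ is nowhere dense, since it is closed and null.

\begin{proposition}
\label{pro:diff}
The difference set $S-S$ has nonempty interior.
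\end{proposition}

\begin{proof}
We first show that, for every $v\ne0$, the set $S$ contains a continuum with a chord not parallel to $v$. Choose finitely many $t_i$ such that $\bigl(F((t_i-t_j)v)\bigr)$ has rank greater than $r_0$. By continuity, the same holds for $\bigl(F(a+(t_i-t_j)v)\bigr)$ when $a$ is small. Choose such an $a$ with all the points $a+(t_i-t_j)v$ outside $S$. By Lemma~\ref{lem:rank}, two of these points, say $a'$ and $a''$, lie in different components of $\R^2\setminus S$.

Take a thin closed rectangle whose short sides have midpoints $a'$ and $a''$ and avoid $S$. Its long sides are parallel to $v$. Divide it into a grid of closed cells, and color a cell black if it meets $S$ and white otherwise. No chain of touching white cells joins the short sides, since it would connect $a'$ to $a''$ outside $S$. By the Hex theorem \cite{gale}, a chain of touching black cells joins the long sides. As the mesh tends to zero, a subsequence of these chains converges in the Hausdorff metric. The limit is a continuum in $S$ that meets both long sides, as required.

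Starting from any $v$, we obtain a continuum $K\subset S$ with a chord $v_1\ne0$. Starting from $v_1$, we obtain a continuum $K'\subset S$ with a chord not parallel to $v_1$. Lemma~\ref{lem:continua}, applied to translates of $K$ and $-K'$, shows that $K-K'$ has nonempty interior.
\end{proof}

\begin{theorem}
\label{thm:indep}
There are first-order partial derivatives $f=\partial_pF$ and $g=\partial_qF$ with the following property. For every $s$, there are points $y_1,\dots,y_s$, $z_1,\dots,z_s$ and $\zeta_0,\dots,\zeta_{s^2-1}$, with all $\zeta_t-y_i$ and $\zeta_t-z_j$ outside $S$, such that the $s^2\times s^2$ matrix
\[
\bigl(f(\zeta_t-y_i)\,g(\zeta_t-z_j)\bigr)_{t,\,(i,j)}
\]
is invertible.
\end{theorem}

\begin{proof}
\emph{Step 1: choice of $f$ and $g$.} By Lemma~\ref{lem:rank}, on each component of $\R^2\setminus S$ the function $\partial_pF$ agrees with a function analytic on the whole plane. Call these functions the \emph{pieces} of $\partial_pF$. There are countably many. Let $S_p$ be the set of points in every neighborhood of which at least two different pieces of $\partial_pF$ occur.

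Near a point $x\ne0$ outside $S_1\cup S_2$, the function $F$ is Lipschitz and its gradient agrees almost everywhere with an analytic function. So $F$ is analytic at $x$. Hence $S\setminus\{0\}\subset S_1\cup S_2$, and
\[
S-S\subset S\cup(-S)\cup\bigcup_{p,q\in\{1,2\}}(S_p-S_q).
\]
By Proposition~\ref{pro:diff}, some $S_p-S_q$ is dense in an open disc. Fix these $p$ and $q$. Choose open discs $U,U'$ such that $U'-U$ lies in that disc. Then $(S_p+y)\cap(S_q+z)\ne\emptyset$ for a dense set of $(y,z)\in U\times U'$.

\emph{Step 2: a relation with continuous coefficients.} Consider configurations with all $y_i\in U$ and all $z_j\in U'$. Call $I\subset\{1,\dots,s\}^2$ \emph{free} if, for some configuration, there are $|I|$ points outside all the sets $S+y_i$ and $S+z_j$ at which the products indexed by $I$ form an invertible matrix. The empty set is free. Let $I$ be a maximal free set, and suppose that it is not all of $\{1,\dots,s\}^2$. After relabeling, $(1,1)\notin I$.

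The same $|I|$ points work on an open set of configurations. On that set,
\begin{equation}
f(x-y_1)\,g(x-z_1)=\sum_{(i,j)\in I}c_{ij}\,f(x-y_i)\,g(x-z_j)
\label{eq:relation}
\end{equation}
for all $x$ outside the translates of $S$, with $c_{ij}$ continuous in the configuration. Indeed, we define the $c_{ij}$ by requiring equality at the $|I|$ points. If equality failed at another point, $I\cup\{(1,1)\}$ would be free.

By Step 1, we may choose a configuration in this open set for which there is a point $x^*\in(S_p+y_1)\cap(S_q+z_1)$. Since $S$ is nowhere dense, we may then perturb the other points so that $x^*-y_i\notin S$ and $x^*-z_j\notin S$ for $i,j\ge2$. Keep those points fixed. Choose a disc $\Delta$ centered at $0$ such that $x^*+\Delta$ avoids their translates of $S$. Put
\[
\tilde f(x)=f(x+x^*-y_1),\qquad \tilde g(x)=g(x+x^*-z_1).
\]
Each of $\tilde f$ and $\tilde g$ has at least two pieces in every neighborhood of $0$.

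Now replace $(y_1,z_1)$ by $(y_1+y,z_1+z)$, where $y$ and $z$ range over a small disc $\Delta'\subset\Delta$ centered at $0$. Evaluate Eq.~\eqref{eq:relation} at $x^*+x$, and group the terms with $i=1$, those with $j=1$, and the rest. This gives
\begin{equation}
\bigl(\tilde f(x-y)-\alpha_{y,z}(x)\bigr)\bigl(\tilde g(x-z)-\beta_{y,z}(x)\bigr)=\gamma_{y,z}(x)
\label{eq:factor}
\end{equation}
for $x\in\Delta$ outside the two moving translates of $S$. The functions $\alpha,\beta,\gamma$ are built from the $c_{ij}$ and from the fixed factors, each of which is a single piece on $\Delta$. We may therefore regard them as analytic in $x$ on the whole plane, and they are jointly continuous in $(x,y,z)$.

Suppose that, at some such $x$, the function $\tilde f$ has piece $P$ at $x-y$ and $\tilde g$ has piece $P'$ at $x-z$. Analytic continuation of Eq.~\eqref{eq:factor} gives
\begin{equation}
\bigl(P(\cdot-y)-\alpha_{y,z}\bigr)\bigl(P'(\cdot-z)-\beta_{y,z}\bigr)=\gamma_{y,z}\quad\text{on }\R^2.
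\label{eq:pieces}
\end{equation}

\emph{Step 3: $\gamma$ vanishes.} Otherwise $\gamma_{y,z}$ is a nonzero function for all $(y,z)$ in an open set. For such a pair, Eq.~\eqref{eq:pieces} shows that $P'$ determines $P$. Choose the pair so that $y-z$ lies outside the translate of $S$ that belongs to $\tilde g$. For $x$ near $y$, only one piece $P'$ then occurs, and hence only one piece $P$. This is impossible, because $\tilde f$ has two pieces in every neighborhood of $0$.

\emph{Step 4: contradiction.} Fix $y,z\in\Delta'$. At least two pieces $P$ occur on open subsets of $\Delta$, so for one of them the first factor in Eq.~\eqref{eq:pieces} is a nonzero function. Since $\gamma=0$, the second factor vanishes identically. Thus $\beta_{y,z}(\cdot+z)$ is a piece of $\tilde g$.

For fixed $x$, the continuous function $(y,z)\mapsto\beta_{y,z}(x+z)$ therefore takes countably many values on the connected set $\Delta'\times\Delta'$, and so it is constant. Hence $\beta_{y,z}=P_0'(\cdot-z)$ for one fixed piece $P_0'$. In the same way, $\alpha_{y,z}=P_0(\cdot-y)$ for one fixed piece $P_0$.

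Both $\tilde f$ and $\tilde g$ have other pieces arbitrarily near $0$. We can thus choose $y,z\in\Delta'$, with $-y$ and $-z$ outside the respective translates of $S$, such that $\tilde f(-y)\ne P_0(-y)$ and $\tilde g(-z)\ne P_0'(-z)$. Then Eq.~\eqref{eq:factor} fails at $x=0$. Therefore $I=\{1,\dots,s\}^2$.
\end{proof}

\subsection{Lower bounds for monitoring}

We first treat unbounded local rank, where a report needs a number of steps proportional to the size of the reference sample. The argument resembles the classical proof that only exponential families have sufficient statistics of fixed dimension.

\begin{proposition}
\label{pro:unbounded}
Let $k$ be regular on $\R^d$, $d\ge1$, and suppose that its local ranks have no finite upper bound. Then every monitoring algorithm has cost $\Omega(mn/b)$ on some input.
\end{proposition}

\begin{proof}
Receiving the stream takes at least $m$ steps, so we may assume $n\ge14$. Take a component of local rank at least $n+2$. There are multi-indices $\nu_1,\dots,\nu_n\ne0$ for which $1,\partial^{\nu_1}F,\dots,\partial^{\nu_n}F$ are linearly independent on it, and hence on each ball inside it. Since $F$ is not affine there, the component contains a ball, with center $c$ and radius $2\delta$, on which some $\partial_p\partial_qF$ has no zero.

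Divide the stream into rounds whose length is the least multiple of $b$ that is at least four, ignoring any remainder. There are $\Omega(m/b)$ rounds. In each round choose three indices $J=\{j,l,l'\}$. Let $y_j$ and all the $x_i$ range within distance $\delta$ of $c$, and let $y_l$ and $y_{l'}$ range within distance $\delta$ of $0$. Take $\xi_j=e_p$ and $\xi_l=e_q$, so that $D_jD_lk(y_j,y_l)\ne0$. By Eq.~\eqref{eq:third}, Lemma~\ref{lem:param} applies to
\[
\Psi=\bigl(\partial^{\nu_t}\mu(y_{l'})\bigr)_{t\le n}
=\Bigl((-1)^{|\nu_t|}\sum_{i=1}^n(\partial^{\nu_t}F)(x_i-y_{l'})\Bigr)_{t\le n}.
\]
The functions $\partial^{\nu_t}F$ are independent modulo constants. Hence the first partial derivatives of the vector $(\partial^{\nu_t}F)_{t\le n}$, taken at the points of any ball in the component, span $\R^n$. So some $n\times n$ minor of $\partial\Psi/\partial\X$, with one column for each $x_i$, is a nonzero analytic function of $(\X,y_{l'})$. The rank is therefore $n$ almost everywhere, and $L\ge n-7$ in every round for almost every input in this region.

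By Fubini's theorem, fix $\X$ for which this holds for almost every stream in the region. Lemma~\ref{lem:trace} gives a stream on which every round takes at least $(n-7)/3$ steps.
\end{proof}

The remaining proofs use $R$ rounds of length $\ell$, where
\begin{equation}
s=\Bigl\lfloor\tfrac12\min\{m,\sqrt n\}\Bigr\rfloor,\qquad
\ell=\min\bigl\{m,\ b\lceil\sqrt n/b\rceil\bigr\},\qquad R=\lfloor m/\ell\rfloor.
\label{eq:rounds}
\end{equation}
The length $\ell$ is a multiple of $b$. We have $\ell\ge2s$, $n\ge4s^2$, and
\begin{equation}
Rs^2\ge m\Lambda/64.
\label{eq:total}
\end{equation}
Indeed, if $m\le\sqrt n$, then $R\ge1$ and $s\ge m/4$. Otherwise $s^2\ge n/16$, $R\ge m/(2\ell)$ and $\ell\le2\max\{\sqrt n,b\}$. If $s$ is bounded by a constant, then so is $\Lambda$, and the cost is trivially $\Omega(m\Lambda)$. We may therefore assume that $s$ is large.

\begin{theorem}
\label{thm:main}
Let $d\ge2$, and let $k$ be a regular shift-invariant kernel on $\R^d$ that is characteristic, or merely nondegenerate. Then every monitoring algorithm has cost
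\[
\Omega\Bigl(\frac{m}{\log n}\,\min\{m,\ \sqrt n,\ n/b\}\Bigr)
\]
on some input. In particular, a single batch of size $m$ requires $\Omega(\min\{m^2,n\}/\log n)$ steps. Continuous monitoring of $m\ge\sqrt n$ observations requires $\Omega(\sqrt n/\log n)$ steps per observation.
\end{theorem}

\begin{proof}
We first reduce to the plane. For a linear map $\iota:\R^2\to\R^d$ with independent Gaussian entries and any $x\ne0$, we have $\iota x\notin S$ almost surely. By Fubini's theorem, there is an injective $\iota$ for which $\iota^{-1}(S)$ is null. The kernel defined by $F\circ\iota$ is regular and nondegenerate. An algorithm for $k$ gives one for this kernel with $\cO(d)$ extra steps per observation, which changes the cost by at most a constant factor. So let $d=2$.

If the local ranks are unbounded, Proposition~\ref{pro:unbounded} applies, since $n/b\ge\Lambda$. Otherwise, take the points of Theorem~\ref{thm:indep} with $s$ as in Eq.~\eqref{eq:rounds}, and put $h=s^2-1$. With the $\zeta_t$ fixed, the conclusion of that theorem holds on an open set $\mathcal C$ of configurations of $2s$ points.

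For $\epsilon\in\{0,1\}^h$, let the $i$-th point of $\X_\epsilon$ be $\zeta_i$ if $i\le h$ and $\epsilon_i=1$, and $\zeta_0$ otherwise. Consider the streams in which the last $2s$ observations of each round form a configuration in $\mathcal C$. They form a nonempty open set. Removing finitely many null sets, we find one that is smooth and satisfies Lemma~\ref{lem:trace} for every $\X_\epsilon$.

In a given round, let $J_1$ and $J_2$ index the two halves of the configuration. Take $\xi_j=-e_p$ on $J_1$ and $\xi_l=-e_q$ on $J_2$. The coordinates of $\Phi$ are then the products in Theorem~\ref{thm:indep}, so $\Phi(\zeta_0),\dots,\Phi(\zeta_h)$ are linearly independent. Moreover,
\[
\sum_{x\in\X_\epsilon}\Phi(x)=n\Phi(\zeta_0)+\sum_{i=1}^h\epsilon_i\bigl(\Phi(\zeta_i)-\Phi(\zeta_0)\bigr).
\]
By Lemmas~\ref{lem:trace} and~\ref{lem:count}, the round takes at least $c_0s^2/(3\log s)$ steps for at least half of the $\epsilon$. Averaging over $\epsilon$, we find one for which the total cost is at least $c_0Rs^2/(6\log s)$. Eq.~\eqref{eq:total} completes the proof.
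\end{proof}

For the product Laplace kernel the logarithm can be removed, and the difficult inputs are ordinary ones. The next theorem includes the null hypothesis $\mathbb P=\mathbb Q$.

\begin{theorem}
\label{thm:random}
Let $d\ge2$ and $k=k_\times$. Let $\X$ and $\Y$ be independent i.i.d.\ samples from distributions $\mathbb P$ and $\mathbb Q$ whose densities are bounded below by a positive constant on a common cube. Then every monitoring algorithm with measurable preprocessing has expected cost $\Omega(m\Lambda)$. The implied constant may depend on $\mathbb P$ and $\mathbb Q$.
\end{theorem}

\begin{proof}
After a translation and a change of scale, both densities are at least $\kappa>0$ on $(-1,1)^d$. For $p\in\{1,2\}$, say that a point has \emph{type $p$} if its $p$-th coordinate lies in $(0,1)$ and all its other coordinates lie in $(-1,0)$. Take all directions $\xi_j$ equal to $e_1+e_2$. If $y_j$ has type $p$ and $x\in(0,1)^d$ with $x^{(p)}\ne y_j^{(p)}$, then
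\[
u_j(x)=\frac{1+\operatorname{sgn}(x^{(p)}-y_j^{(p)})}{\sigma}\,k(x,y_j)
=\frac2\sigma\,e^{-\mathbf 1\cdot(x-y_j)/\sigma}\,\ind\{x^{(p)}>y_j^{(p)}\}.
\]
For $y_j$ of type 1 and $y_l$ of type 2, there is therefore a number $c_{jl}>0$ such that
\begin{equation}
u_j(x)u_l(x)=c_{jl}\,e^{-2\,\mathbf 1\cdot x/\sigma}\,\ind\{x^{(1)}>y_j^{(1)}\}\,\ind\{x^{(2)}>y_l^{(2)}\}.
\label{eq:grid}
\end{equation}

Divide $(0,1)$ into consecutive equal open intervals $I_1,\dots,I_{2s}$, and fix a round. Call $(a,a')\in\{1,\dots,s\}^2$ \emph{occupied} if the following three conditions hold:
\begin{itemize}
\item the round contains a point of type 1 with first coordinate in $I_{2a-1}$;
\item the round contains a point of type 2 with second coordinate in $I_{2a'-1}$;
\item the sample $\X$ contains a point of $I_{2a}\times I_{2a'}\times(0,1)^{d-2}$.
\end{itemize}
Use the first $s$ observations of the round for the first condition and the next $s$ for the second. Since $n\ge4s^2$, each pair is occupied with probability at least $\kappa'=(1-e^{-\kappa/2})^2(1-e^{-\kappa})$.

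Choose one observation for each $a$ and each $a'$ that occurs in an occupied pair. Let $J$ be their index set, so that $|J|\le2s$, and put $\Psi=\bigl(\sum_iu_j(x_i)u_l(x_i)\bigr)_{j\ne l\in J}$. In $\partial\Psi/\partial\X$, keep the row of each occupied pair $(a,a')$. For each occupied pair $(\bar a,\bar a')$, keep the column of the first coordinate of one reference point in its box. By Eq.~\eqref{eq:grid}, this submatrix is $\bigl(\ind\{a\le\bar a\}\,\ind\{a'\le\bar a'\}\bigr)$ up to nonzero row and column factors. In lexicographic order it is triangular with nonzero diagonal.

Apply Eq.~\eqref{eq:second} and Lemma~\ref{lem:param} to each of the finitely many possible sets $J$. Almost surely, $L$ is at least the number of occupied pairs minus $4s+1$. By Lemma~\ref{lem:trace}, the expected cost of the round is at least $(\kappa's^2-4s-1)/3$. Summing over the rounds and using Eq.~\eqref{eq:total} proves the theorem.
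\end{proof}

\section{Consequences for particular kernels}
\label{sec4}

\subsection{Standard shift-invariant kernels}

Table~\ref{tab} summarizes the bounds for continuous monitoring.

\begin{table}[ht]
\centering
\caption{Amortized steps per observation for $b=1$ and $m=n$, up to constant factors}
\label{tab}
\begin{tabular}{lccc}
\toprule
Kernel & $\hM$, upper bound & $\hV$, lower bound & $\hV$, upper bound\\
\midrule
Laplace, $d=1$ & $\log n$ & $1$ & $\log n$\\
Additive Laplace, $d\ge2$ & $\log n$ & $\sqrt n/\log n$ & $\sqrt n\log^dn$\\
Product Laplace, $d\ge2$ & $\log^{d+1}n$ & $\sqrt n$ & $\sqrt n\log^dn$\\
Gaussian, $d\ge1$ & $n$ & $n$ & $n$\\
Euclidean Laplace, $d\ge2$ & $n$ & $n$ & $n$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Case A: One coordinate.}
By Proposition~\ref{pro:line}, a checkpoint with $m$ new observations costs $\cO(m\log n)$ steps once the reference sample is stored. The insertions can be undone within the same bound, ready for the next batch. This removes the pass over the reference sample from the algorithm of \cite{zhong}. The same holds for univariate Mat\'ern kernels of half-integer order and for piecewise polynomial kernels with finitely many pieces.

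\paragraph{Case B: A sum of coordinatewise statistics.}
For $k_+$ in the plane, $\hM$ is the sum of the two univariate statistics. This kernel is not characteristic. It is nondegenerate, because on any line its Gram matrices at distinct points are positive definite. So Theorem~\ref{thm:main} applies. Each coordinate's own error bar can be updated in $\cO(\log n)$ steps, but the error bar of their sum needs $\Omega(\sqrt n/\log n)$. The difficulty lies entirely in estimating the covariance of the two statistics.

\paragraph{Case C: The product Laplace kernel.}
A single rebuild in Proposition~\ref{pro:product} computes both $\hM$ and $\hV$ in quasi-linear time. The gap between them appears only when the reference sample is reused. For a batch of size $m$, up to logarithmic factors, $\hM$ costs $m$ steps and $\hV$ costs $\min\{m^2,n\}$. Once $m$ reaches $\sqrt n$, no preprocessing improves on recomputing the variance from scratch by more than a polylogarithmic factor.

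\paragraph{Case D: Gaussian and Euclidean Laplace kernels.}
Suppose that $k$ is regular and characteristic, and that $\R^d\setminus S$ is connected. Its local rank is then infinite, since otherwise Lemma~\ref{lem:rank} and continuity would bound the ranks of all Gram matrices. This covers the Gaussian kernel for $d\ge1$ and $e^{-\|x-y\|_2/\sigma}$ for $d\ge2$. Storing all row sums and evaluating Eq.~\eqref{eq:incr} directly takes $\cO(n)$ steps per observation. By Proposition~\ref{pro:unbounded}, this is optimal for continuous monitoring.

\subsection{A characteristic kernel with fast updates on separated data}

The square-root barrier arises because translates of the singular set cross. Multiscale kernels, in the sense of Opfer \cite{opfer}, place their singularities on nested grids. Let $\varphi(x)=\prod_{i=1}^d\max\{1-|x^{(i)}|,0\}$ and $\varphi_{l,a}(x)=\varphi(2^lx-a)$, and define
\begin{equation}
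k_{\mathrm{ms}}(x,y)=\sum_{l\ge0}4^{-l}\sum_{a\in\mathbb Z^d}\varphi_{l,a}(x)\,\varphi_{l,a}(y).
\label{eq:ms}
\end{equation}

\begin{proposition}
\label{pro:ms}
The kernel $k_{\mathrm{ms}}$ is bounded, continuous and characteristic. Suppose that all observations lie in $[0,1)^d$ at mutual $\ell_\infty$-distance at least $2^{-H}$, for a given integer $H\ge1$. Then $\hM$ and $\hV$ can be maintained in $\cO(H\log N)$ steps per insertion.
\end{proposition}

The proof is in Appendix~\ref{appB}. For samples from bounded densities on the unit cube, a union bound shows that $H=\lceil3\log_2N\rceil$ works with probability $1-\cO(1/N)$. On uniform data, for example, $k_{\mathrm{ms}}$ then takes $\cO(\log^2n)$ steps per observation, whereas $k_\times$ takes $\Omega(\Lambda)$ in expectation. We do not claim such a bound for $k_{\mathrm{ms}}$ on arbitrarily clustered data.

\section{Conclusion}
\label{sec5}

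We studied the cost of keeping the unbiased MMD variance up to date against a fixed reference sample. The findings are as follows.

\begin{itemize}
\item[(1)] For the Laplace kernel on the line, the statistic and its variance can both be updated in logarithmic time.

\item[(2)] In two or more dimensions, no regular shift-invariant characteristic kernel allows this. The least cost per observation over all such kernels is $\min\{m,\sqrt n,n/b\}$ up to logarithmic factors, and the product Laplace kernel attains it.

\item[(3)] For that kernel, the variance is polynomially harder to monitor than the statistic, even on random data under the null hypothesis. A multiscale kernel avoids this cost on separated data.

\item[(4)] The results concern exact real arithmetic. They do not restrict approximations of $\hV$ or other variance estimators, and we have not studied rounding errors or run experiments. Closing the logarithmic gaps remains open.
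\end{itemize}

\appendix

\section{Proofs of the two counting lemmas}
\label{appA}

\subsection{Proof of Lemma~\ref{lem:param}}

Put $e=2|J|+1$. Apart from the values of their constants, there are countably many straight-line programs. Fix one with $t$ constants. Its output $g(c,y_J)$ is analytic on an open set, jointly in the constants $c\in\R^t$ and in $y_J$.

In the assumed polynomial expression for $\Psi$, replace the derivatives of $\hV$ by those of $g(c,\cdot)$, and replace $\eta$ by a free variable $\eta'\in\R^e$. Call the result $\Gamma(\Y,c,\eta')$. Let $E$ be the set of inputs at which $\partial\Psi/\partial\X$ has rank greater than $t+e$ and
\[
\Psi(\X,\Y)=\Gamma(\Y,c,\eta')\quad\text{for some }(c,\eta').
\]
Every input that violates the lemma belongs to such a set $E$ for some program. It is therefore enough to show that $E$ is null. It is measurable, being the projection of a locally closed, and hence $\sigma$-compact, set.

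Fix $\Y$. The range of $\Gamma(\Y,\cdot,\cdot)$ is a smooth image of an open subset of $\R^{t+e}$, so its projection to any $t+e+1$ coordinates is null. Near each $\X$ with $(\X,\Y)\in E$, some $t+e+1$ coordinates of $\Psi(\cdot,\Y)$ form a submersion. The preimage of a null set under a submersion is null. Thus every section of $E$ is null, and Fubini's theorem finishes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:count}}

Let $t=\lfloor c_0s^2/\log s\rfloor$. For small $c_0$ and large $s$, we have $1\le t\le s^2$. We count the vectors $\epsilon$ with $L(\X_\epsilon,\Y;J)\le t$.

Pad each program with unused initial lines so that its length is $t$. Regard every line as a function of two earlier quantities, allowing it to ignore one or both. There are $4s$ input coordinates. The \emph{wiring}, meaning the choice of these arguments for all lines, can thus be chosen in at most $(t+4s)^{2t}$ ways.

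Attach to each line the five partial derivatives of orders one and two of its function, evaluated at its actual arguments. By the chain rule and induction, the derivatives $D_j$ and $D_jD_l$ of line $i$ are polynomials of degrees at most $i$ and $2i$ in these $5t$ numbers. Their coefficients depend only on the wiring and the directions.

By Eq.~\eqref{eq:second}, the vector $\sum_{x\in\X_\epsilon}\Phi(x)$ is then a polynomial of degree at most $2t$ in these numbers and $\eta$. Since the $v_i$ are independent, a fixed affine map recovers $\epsilon$ from this vector. Hence $\epsilon$ lies in the image of a polynomial map
\[
\Pi:\R^{5t+4s+1}\to\R^h
\]
of degree at most $2t$, which depends on the wiring but not on $\epsilon$.

For each $\epsilon\in\{0,1\}^h$ in this image, consider $\prod_{\epsilon_i=1}\Pi_i\prod_{\epsilon_i=0}(1-\Pi_i)$. It equals one on the preimage of $\epsilon$ and zero on the preimages of all other vectors in $\{0,1\}^h$. These polynomials are therefore linearly independent. Their degree is at most $2th$, so there are at most $(2th+1)^{5t+4s+1}$ of them.

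Summing over the wirings, the number of vectors $\epsilon$ in question is at most $(3s^4)^{7t+4s+1}$. The natural logarithm of this bound is $(28c_0+o(1))s^2$. With $c_0=1/50$, the bound is less than $2^{h-1}$ for all large $s$. \qed

\section{Updates for the multiscale kernel}
\label{appB}

We prove Proposition~\ref{pro:ms}. At each level, the functions $\varphi_{l,a}$ form a partition of unity. So the series in Eq.~\eqref{eq:ms} converges uniformly, and the kernel is bounded and continuous. If the MMD between two distributions is zero, they give the same integral to every $\varphi_{l,a}$. Linear combinations of these functions approximate every continuous compactly supported function uniformly. Hence the two distributions are equal.

By the separation assumption, levels above $H$ contribute nothing to the kernel between different observations. Let $k_H$ be the sum of the levels up to $H$. Store the nonzero coefficients $c_{l,a}^B=\sum_{z\in B}\varphi_{l,a}(z)$, for $l\le H$, in a balanced dictionary. For $0\le l\le H+1$ and an observation $z$, put
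\[
r_B^l(z)=\sum_{j=l}^H4^{-j}\sum_ac_{j,a}^B\,\varphi_{j,a}(z)-\ind\{z\in B\}\,k_H(z,z),\qquad
v_l(z)=\bigl(\pi(z),r_\X^l(z),r_\Y^l(z)\bigr),
\]
where $\pi$ lists the $2^d$ multilinear monomials. Then $r_B^l=r_B$ at level $l=0$, while $v_{H+1}(z)$ depends only on $z$ and on the sample to which it belongs.

On a half-open dyadic cube $\Delta$ of level $l\le H$, each $\varphi_{l,a}$ is multilinear. Hence $v_l=M_\Delta v_{l+1}$ on $\Delta$, for a matrix $M_\Delta$ computed in $\cO(1)$ steps from the coefficients at the corners of $\Delta$. For each occupied cube of level $l\le H+1$, store $G_A(\Delta)=\sum_{z\in A\cap\Delta}v_l(z)v_l(z)^\top$. For $l\le H$ these matrices satisfy
\begin{equation}
G_A(\Delta)=M_\Delta\Bigl(\sum_{\Delta'\text{ child of }\Delta}G_A(\Delta')\Bigr)M_\Delta^\top.
\label{eq:rec}
\end{equation}
The sums $T$ and $W$ are entries of the matrices of the unit cube.

Inserting a point $p$ changes the level-$l$ coefficients only at the corners of the level-$l$ cube that contains $p$. Consider the at most $3^d$ cubes of that level that touch this cube, including the cube itself. Their unions are nested as $l$ grows, so no other matrix changes. We recompute these matrices from the bottom up by Eq.~\eqref{eq:rec}, using $\cO(H)$ dictionary operations.

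It remains to update the sums $Q$. Before inserting $p$, make the same pass with one extra coordinate of $v_l$, namely $\sum_{j=l}^H4^{-j}\sum_a\varphi_{j,a}(p)\varphi_{j,a}(z)$. It vanishes outside the cubes visited at level $l$, so the stored matrices of all other cubes are simply padded with zeros. At the unit cube, its diagonal entry is $\sum_{z\in A}k_{\mathrm{ms}}(z,p)^2$, which is the quantity needed. \qed

\end{document}
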